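\documentclass{amsart}
\usepackage{amsthm, amssymb, amsfonts, mathtools, enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\Ent}{\mathsf{S}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Sharp threshold for random Dehn surgeries]{Sharp threshold for universality of fundamental groups of Dehn surgeries on random pure braids}
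\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fundamental group of a $3$-manifold obtained by surgery on the closure of an $n$-strand pure braid is a non-abelian refinement of the cokernel of a symmetric $n\times n$ integer matrix. We find the threshold at which its profinite completion becomes universal. Start from an arbitrary pure braid, insert clasps between each pair of strands by independent Poisson processes of total intensity $\alpha_n$, and choose independent framings that are balanced modulo every prime, uniformly in $n$. If $n\alpha_n-\log n\to\infty$, then the profinite completion converges in distribution to the measure that Sawin and Wood obtained from random Heegaard splittings. When the initial braid is trivial, the clasps have fair random signs and the framings have a fixed common law, this condition is also necessary. In that model we determine the limit in the critical window: it is the free product of a Sawin--Wood random group and a Poisson number of procyclic groups. The proof replaces Fourier analysis by an entropy inequality for subsets of strands.
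\end{abstract}
\maketitle

\section{Introduction}

The pure braid group $\PB_n$ is generated by the \emph{clasps}
$$
A_{ij}=A_{ji}=\sigma_{j-1}^{-1}\cdots\sigma_{i+1}^{-1}\sigma_i^2\sigma_{i+1}\cdots\sigma_{j-1}\qquad(1\le i<j\le n).
$$
For $\beta\in\PB_n$ and $f\in\bZ^n$, let $M(\beta,f)$ be the $3$-manifold obtained by surgery on the closure of $\beta$ with framings $f_1,\dots,f_n$. Every closed connected oriented $3$-manifold arises in this way \cite{Lic62, KS92}. The group $H_1(M(\beta,f))$ is the cokernel of the linking matrix, the symmetric matrix with diagonal $f$ whose $(i,j)$ entry is the exponent sum of $A_{ij}$ in $\beta$. Thus $\pi_1M(\beta,f)$ is a non-abelian version of the cokernel of a symmetric matrix.

Two earlier theorems form the background of this paper. The first, due to Jung, Lee and Yu, extends the universality theorem of Wood \cite{Woo17} to the optimal sparsity.

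\begin{thm}\label{thm_JLY}
(\cite[Theorem 1.5 and Section 5]{JLY26}) Let $A(n)$ be a random symmetric $n\times n$ matrix over $\bZ_p$. Suppose that the entries on and above the diagonal are independent, and that each lies in any given class modulo $p$ with probability at most $1-\frac{c\log n}{n}$. If $c>1$, then the cokernel of $A(n)$ has a limiting distribution which does not depend on the laws of the entries. This is false for $c=1$.
\end{thm}

The second concerns the random Heegaard splittings $M_{g,\ell}$ of Dunfield and Thurston \cite{DT06}, in which two handlebodies of genus $g$ are glued by a lazy random walk of length $\ell$ on the mapping class group. Let $\mathrm{Prof}$ be the set of isomorphism classes of profinite groups with finitely many open subgroups of each index. Its topology is generated by the sets $\{X: G\text{ is a quotient of }X\}$, for finite $G$, and their complements. Write $\widehat\pi_1M$ for the profinite completion of $\pi_1M$. Homology has integer coefficients unless others are shown, and for a finite group $G$ we put
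$$
\fm(G):=|[G,G]|\cdot|H_2(G)|.
$$

\begin{thm}\label{thm_SW}
(\cite[Theorem 1.2 and Section 3]{SW24}) As $\ell\to\infty$ and then $g\to\infty$, the law of $\widehat\pi_1M_{g,\ell}$ converges weakly to an explicit probability measure $\mu$ on $\mathrm{Prof}$. In the same limit, for every finite group $G$ and every $z\in H_3(G)$, the manifold $M=M_{g,\ell}$ satisfies
\begin{equation}\label{eq_moments}
\bE\,\#\{\varphi\in\Sur(\pi_1M,G):\varphi_*[M]=z\}\longrightarrow\frac{\fm(G)}{|H_3(G)|}.
\end{equation}
\end{thm}

Citing universality in the abelian case, Sawin and Wood \cite[Section 10]{SW24} asked whether other constructions of random groups also produce $\mu$. We show that random surgery does, and that the amount of randomness required for $\widehat\pi_1$ is the same as for $H_1$.

We call a random pure braid \emph{$\alpha$-noisy} if it has the form
$$
\beta=\beta_r\xi_r\beta_{r-1}\cdots\beta_1\xi_1\beta_0
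$$
with the following properties. The $\beta_k\in\PB_n$ are deterministic and arbitrary. The $\xi_k$ are independent, and $\xi_k$ is the position at time $t_k>0$ of a continuous-time random walk on $\PB_n$, started at $1$, whose jump rates form a finite measure $\nu_k$. Finally, $\sum_kt_k=1$ and
$$
\nu_k(\{A_{ij},A_{ij}^{-1}\})\ge\alpha\quad\text{for all $k$ and all $i<j$}.
$$
There is no restriction on $r$ or on the other jumps. We call $\beta$ \emph{weakly $\alpha$-noisy} if the last condition is replaced by $\nu_k(\{A_{ij}^e:p\nmid e\})\ge\alpha$ for every prime $p$. Framings $f_1,\dots,f_n$ are \emph{balanced} if they are independent of each other and of $\beta$, and for each prime $p$ there is $\epsilon_p>0$, independent of $n$, such that no $f_k$ lies in a class modulo $p$ with probability greater than $1-\epsilon_p$. Our main result is the following.

\begin{thm}\label{main}
Let $M_n=M(\beta,f)$, where $\beta$ is a random element of $\PB_n$ and the framings are balanced. Suppose that one of the following holds.
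\begin{enumerate}[label=(\alph*)]
\item $\beta$ is $\alpha_n$-noisy and $n\alpha_n-\log n\to\infty$.
\item $\beta$ is weakly $\alpha_n$-noisy and $n\alpha_n/\log n\to\infty$.
\end{enumerate}
Then the law of $\widehat\pi_1M_n$ converges weakly to $\mu$.
\end{thm}

For example, take any sequence of $3$-manifolds presented by framed pure braids on $n$ strands. Insert random clasps at Poisson times, $\frac n2(\log n+\omega(1))$ of them on average, and add an independent fair bit to each framing. In the limit, the finite quotients of bounded order retain no information about the initial manifolds.

The basic example of a noisy braid is the \emph{Erd\H{o}s--R\'enyi braid} $\beta(n,\alpha)$. It is the position at time $1$ of the walk that jumps by each of $A_{ij}$ and $A_{ij}^{-1}$ at rate $\alpha/2$. For this model we describe the whole transition.

\begin{thm}\label{main_window}
Let $M_n=M(\beta(n,\alpha_n),f)$. Suppose that $f_1,f_2,\dots$ are i.i.d., independent of the braid, and have a fixed law that is not concentrated on one class modulo any prime.
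\begin{enumerate}[label=(\alph*)]
\item If $n\alpha_n-\log n\to a\in\mathbb{R}$, then $\widehat\pi_1M_n$ converges in distribution to the free profinite product
$$
X\amalg\widehat\bZ/f_1\widehat\bZ\amalg\cdots\amalg\widehat\bZ/f_J\widehat\bZ,
$$
where $X$ has law $\mu$, $J$ is Poisson with mean $e^{-a}$, and $X$, $J$, $(f_k)$ are independent.
\item If $n\alpha_n-\log n\to-\infty$, then $\dim H_1(M_n;\bF_2)\to\infty$ in probability.
\item The law of $\widehat\pi_1M_n$ converges to $\mu$ if and only if $n\alpha_n-\log n\to\infty$.
\end{enumerate}
\end{thm}

Theorem \ref{main} carries known properties of random Heegaard splittings (\cite[Theorem 7.1]{DT06}, \cite[Proposition 9.6]{SW24}) over to surgeries.

\begin{cor}\label{cor_main}
Let $M_n$ be as in Theorem \ref{main}.
\begin{enumerate}[label=(\alph*)]
\item For a non-abelian finite simple group $G$, the number of Galois covers of $M_n$ with group $G$ converges to a Poisson variable with mean $|H_2(G)|/|\mathrm{Out}(G)|$.
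\item For each fixed $d$, with probability tending to $1$, every connected cover of $M_n$ of degree at most $d$ is a rational homology sphere.
\end{enumerate}
\end{cor}

\begin{rmk}
Theorem \ref{main} does not contain Theorem \ref{thm_JLY}. Our clasps arrive at Poisson times, and our diagonal entries are balanced uniformly in $n$. We do not treat products $\prod_{i<j}A_{ij}^{x_{ij}}$ with independent exponents taken in a fixed order.
\end{rmk}

Theorem \ref{main} is the combination of the next two statements.

\begin{thm}\label{main_moment}
Under the hypotheses of Theorem \ref{main}, the manifolds $M=M_n$ satisfy \eqref{eq_moments} for every finite group $G$ and every $z\in H_3(G)$.
\end{thm}

\begin{prop}\label{prop_det}
If a sequence of random closed connected oriented $3$-manifolds $M_n$ satisfies \eqref{eq_moments} for all $G$ and $z$, then the law of $\widehat\pi_1M_n$ converges weakly to $\mu$.
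\end{prop}

Proposition \ref{prop_det} is essentially due to Sawin and Wood, who combined the moments with a parity theorem in order to prove Theorem \ref{thm_SW}. We include a proof because we need it for arbitrary sequences.

The closest non-abelian threshold result that we know is due to Jung and Lee \cite{JL26}. They study profinite groups with independent random relators, whose limit is the Liu--Wood measure, and they also find a Poisson number of free factors in the critical window. In their setting each term of the moment factors over the relators. The relators of a surgery presentation are dependent, which is the source of the factor $\fm(G)$. The condition $n\alpha_n-\log n\to\infty$ was obtained by Shen \cite{She26} for non-symmetric matrices over a finite field. Liu \cite[Appendix A]{Liu22} gave an algebraic model of random pro-$p$ groups with moments $\fm(G)$, and random pro-$p$ braids were used as a model for Galois groups by Boston and Ellenberg \cite{BE11}. Hyperbolicity in a different model of random surgery is studied in \cite{WZ26}.

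Our proof is guided by the structure of the moment in \cite{JLY26}. There a Fourier transform turns the Hom-moment into a sum over $(G^2)^n$. Tuples inside a maximal isotropic subgroup give the main term, and tuples that leave such a subgroup at a few indices determine the threshold. For non-abelian $G$ the clasps do not commute, and no such transform exists. We instead write the moment as a trace on $\ell^2((G^2)^n)$. The main term comes from the invariant vectors, and the threshold comes from vectors that are invariant under braiding all but a few strands. To dispose of the remaining vectors, we show that von Neumann entropy is submodular on subsets of strands. This bounds the error for $n$ strands, roughly, by a power greater than $1$ of the error for $(1-\delta)n$ strands, plus a term involving one exceptional strand. That term is estimated directly.

Section \ref{Sec2} reduces the moments to a heat trace. Section \ref{Sec3} describes the braid orbits and computes the main term. Section \ref{Sec4} bounds the heat trace and proves Theorem \ref{main_moment}. Theorem \ref{main_window} is proved in Section \ref{Sec5}. Proposition \ref{prop_det} and Corollary \ref{cor_main} are proved in Section \ref{Sec6}.

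\section{The moment}\label{Sec2}

\subsection{Setting}
In Sections \ref{Sec2}--\ref{Sec5} we use these conventions.
\begin{itemize}
\item $G$ is a nontrivial finite group, $q:=|G|$ and $[n]:=\{1,\dots,n\}$. Positive constants $c,C$ depend only on $G$ and on parameters that have been fixed. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$.
\item $R:=G\times G$. An element $y=(g,\ell)$ has \emph{label} $g$, \emph{longitude} $\ell$ and \emph{meridian} $m(y):=\ell g\ell^{-1}$. The group $G$ acts by $h\cdot(g,\ell)=(g,h\ell)$. For $x\in R^n$ we write $g_k,\ell_k,m_k$ for the data of $x_k$, and $\langle x\rangle:=\langle m_1,\dots,m_n\rangle$.
\item $\mc H_n:=\ell^2(R^n)=\ell^2(R)^{\otimes n}$, with orthonormal basis $(\delta_x)$. For an operator $B$ on $\mc H_n$, we put $\tr B:=q^{-n}\Tr B$, $\|B\|_1:=\tr|B|$, $\|B\|_2^2:=\tr B^*B$ and $\re B:=(B+B^*)/2$. Note that $\tr1=q^n$. Vector norms and operator norms carry no subscript.
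\item We often use Jordan's theorem: a subset of a finite group that meets every conjugacy class generates the group.
\end{itemize}

\subsection{Moment formula}\label{Sub22}
The braid generators $\sigma_i$ and the framing twists $\theta_k$ act on $R^n$ by
$$
\sigma_i:(x_i,x_{i+1})\mapsto(m_i\cdot x_{i+1},\,x_i),\qquad\theta_k:x_k\mapsto m_k\cdot x_k=(g_k,\ell_kg_k).
$$
This is the Wirtinger rule, in which the strand passing underneath is multiplied by the meridian of the strand above. These maps preserve $\langle x\rangle$. We obtain a unitary representation on $\mc H_n$ of the framed pure braid group $\Gamma_n:=\PB_n\times\bZ^n$, in which the $\theta_k$ are central. For $i<j$ and $w=m_{i+1}\cdots m_{j-1}$, the clasps change only $x_i$ and $x_j$:
\begin{equation}\label{eq_clasp}
\begin{aligned}
A_{ij}&:\quad x_i\mapsto m_iwm_jw^{-1}m_i^{-1}\cdot x_i,&x_j&\mapsto w^{-1}m_iw\cdot x_j,\\
A_{ij}^{-1}&:\quad x_i\mapsto wm_j^{-1}w^{-1}\cdot x_i,&x_j&\mapsto m_j^{-1}w^{-1}m_i^{-1}wm_j\cdot x_j.
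\end{aligned}
\end{equation}

Identify $m\in G^n$ with the point $((m_k,1))_k$ of $R^n$. For $\gamma=(\beta,f)\in\Gamma_n$, the group $\pi_1M(\gamma)$ is generated by the $n$ meridians, with the $n$ framed longitudes as relators. The longitudes of $\gamma m$ are the values of these relators at $m$. Hence $\Hom(\pi_1M(\gamma),G)$ is the set of $m\in G^n$ with $\gamma m=m$.

The group $G^n$ acts freely on $R^n$ by the \emph{right translations} $(g_k,\ell_k)\mapsto(h_k^{-1}g_kh_k,\ell_kh_k)$. They preserve meridians and commute with $\Gamma_n$, and each orbit contains exactly one $m\in G^n$. So for $B$ commuting with right translations,
\begin{equation}\label{eq_trace}
\tr B=\sum_{m\in G^n}\langle B\delta_m,\delta_m\rangle,\qquad\|B\|_2^2=\sum_{m\in G^n}\|B\delta_m\|^2.
\end{equation}
Let $\mc T\subseteq G^n$ be a braid-invariant set of meridian tuples, such as the set of generating tuples. We also write $\mc T$ for the projection onto the span of the $\delta_x$ whose meridian tuple lies in $\mc T$. Then
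\begin{equation}\label{eq_count}
\tr(\mc T\gamma)=\#\{\varphi\in\Hom(\pi_1M(\gamma),G):\text{the meridian tuple of $\varphi$ lies in }\mc T\}.
\end{equation}

We next discuss subsets of strands. For $S\subseteq[n]$, let $\Gamma_S$ be generated by the $A_{ij}$ and $\theta_i$ with $i,j\in S$. Write $O_S(x)$ for the $\Gamma_S$-orbit of $x$ and $\Pi_S$ for the projection onto the $\Gamma_S$-invariant vectors, and put $\Pi:=\Pi_{[n]}$. Thus $\Pi_S\delta_x$ is the uniform probability vector on $O_S(x)$, and $\|\Pi_S\delta_x\|^2=|O_S(x)|^{-1}$.

Let $s=|S|$, and let $b_S$ be the positive braid that takes the strands of $S$, in order, to the first $s$ positions by passing under the other strands. It keeps the entry of each strand outside $S$, and multiplies the entry of strand $k\in S$ by $\prod_{i<k,\,i\notin S}m_i$. Suppose that $T\subseteq S$ occupies the positions $T'$ within $S$, and that $S\setminus T$ occupies the positions $T''$ within $[n]\setminus T$. Then
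\begin{equation}\label{eq_layers}
(b_{T'}\times1)\,b_S=(1\times b_{T''})\,b_T,
\end{equation}
because both sides induce the same permutation and keep $T$, $S\setminus T$, $[n]\setminus S$ in three layers. Since $A_{ij}=b_{\{i,j\}}^{-1}\sigma_1^2b_{\{i,j\}}$, conjugation by $b_S$ identifies $\Gamma_S$, generator by generator, with $\Gamma_s$ acting on the first $s$ tensor factors. In particular, $\tr$ on the group algebra of $\Gamma_S$ is $q^{n-s}$ times the corresponding trace on $\mc H_s$. The braid relations also show that conjugation by $b_{\{n\}}=\sigma_1\cdots\sigma_{n-1}$ shifts the indices of all $A_{ij}$ and $\theta_k$ by $1$ modulo $n$. We call this \emph{cyclic symmetry}.

Let $H_S(x)$ be the subgroup generated by the first $s$ meridians of $b_Sx$. On $O_S(x)$ the entries outside $S$ are constant, and each entry in $S$ takes at most $|H_S(x)|$ values. Put $m'_k:=(m_1\cdots m_{k-1})m_k(m_1\cdots m_{k-1})^{-1}$. At a crossing, only the upper strand changes its value of $m'$. Therefore
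\begin{equation}\label{eq_HS}
H_S(x)=\langle m'_k:k\in S\rangle.
\end{equation}
The map $m\mapsto m'$ is a bijection of $G^n$.

\subsection{A general estimate}
In any finite-dimensional unitary representation of $\Gamma_n$, define the commuting positive operators
$$
L:=\frac1{n-1}\sum_{i<j}(1-\re A_{ij}),\qquad F:=\sum_k(1-\Pi_{\{k\}}),\qquad W:=e^{-\tau L-\kappa F}.
$$
Here $\kappa>0$ is fixed and $\tau\ge0$. On $\mc H_n$, put $Z_n(\tau):=\tr W$ and $Y_n(\tau):=\tr((1-\Pi)W)$. Both are nonincreasing in $\tau$. The following theorem, proved in Section \ref{Sec4}, is our main estimate.

\begin{thm}\label{thm_general}
We have $\limsup_nY_n(\log n+a)\le Ce^{-a}$ for all sufficiently large $a$, with $C$ independent of $a$. Moreover, $\limsup_nZ_n(\log n+a)<\infty$ for every real $a$.
\end{thm}

The operator $W$ controls every noisy braid.

\begin{lem}\label{lem_holder}
Assume the hypotheses of Theorem \ref{main} and fix an integer $N\ge1$. There are $\kappa>0$ and $\tau_n$, with $\tau_n-\log n\to\infty$, such that
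$$
|\bE\Tr(\beta,f)|\le\Tr e^{-\tau_nL-\kappa F}
$$
in every finite-dimensional unitary representation of $\Gamma_n$ in which $A_{ij}^N=\theta_k^N=1$ for all $i,j,k$.
\end{lem}

\begin{proof}
Let $\zeta\ne1$ be an $N$th root of unity. Balancedness at a prime dividing its order gives $|\bE\zeta^{f_k}|\le e^{-\kappa}$ for some $\kappa>0$. Hence
\begin{equation}\label{eq_Theta}
\Theta:=\prod_k\bE\,\theta_k^{f_k}\quad\text{satisfies}\quad|\Theta|\le e^{-\kappa F}.
\end{equation}
Restricting to a joint eigenspace of the $\theta_k$, it remains to prove $|\Tr\bE\beta|\le\Tr e^{-\tau_nL}$.

We have $\bE\xi_k=e^{-t_kK_k}$ with $K_k=\sum_b\nu_k(b)(1-b)$. In case (a), $\re K_k\ge\tau_nL$ for $\tau_n=(n-1)\alpha_n$. In case (b), $\sum_e\nu_k(A_{ij}^e)(1-\re\zeta^e)\ge c\alpha_n$ for every $\zeta$ as above, so we may take $\tau_n=c(n-1)\alpha_n/2$. By the Lie--Trotter formula, $\bE\beta$ is a limit of products of unitaries and factors $e^{-t\re K_k}$, in which the values of $t$ add up to $1$. H\"older's inequality for Schatten norms, with exponents $1/t$, gives
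\[
|\Tr\bE\beta|\le\prod_k(\Tr e^{-\re K_k})^{t_k}\le\Tr e^{-\tau_nL}.\qedhere
\]
\end{proof}

The clasps and twists have bounded order on $\mc H_n$. Applying the lemma to the image of $\mc T(1-\Pi)$ and using Theorem \ref{thm_general}, we obtain
\begin{equation}\label{eq_reduction}
\bE\tr(\mc T(\beta,f))=\tr(\mc T\Pi)+o(1)
\end{equation}
under the hypotheses of Theorem \ref{main}, uniformly in $\mc T$.

\section{Main term of the moments}\label{Sec3}

We determine the orbits of $\Gamma_n$ on typical points and bound the sizes of all other orbits. The method is that of Conway and Parker, as presented in \cite{FV91, Woo21}. We adapt it to pure braids and keep track of the longitudes.

A \emph{block} is a set of $q$ consecutive strands with equal meridians. Sliding a block over another strand changes no entry. Sliding it under a strand with meridian $h$ multiplies its entries by $h^{\pm1}$. So a block can be multiplied by any element of the group generated by the other meridians, with no other effect.

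\begin{lem}\label{lem_move}
Let $x\in R^n$, $H=\langle x\rangle$ and $B\subseteq[n]$ with $H_B(x)=H$. Let $\mc C$ be a conjugacy class of $H$ containing $m_i$ for more than $q^2$ indices $i\in B$. For $j\notin B$ and $h\in\mc C$, there is a pure braid that replaces $x_j$ by $h\cdot x_j$, fixes the entries outside $B\cup\{j\}$, and preserves the condition $H_B=H$. It is conjugate to a clasp between strand $j$ and a strand with meridian in $\mc C$.
\end{lem}

\begin{proof}
Let $r=|B|$. Apply $b_B$, and move strand $j$ under the intermediate strands to position $r+1$. This replaces the required multiplier $h$ by a conjugate $h'$. Some $h_0\in\mc C$ occurs at least $q+1$ times among the first $r$ meridians. Slide $q$ of these strands over the others to form a block ending at position $r$. The first $r-q$ meridians have only been conjugated by powers of $h_0$, and one of them is $h_0$, so they generate $H$. We can therefore change the meridian of the block to $h'$. Now apply $\sigma_r^2$, which multiplies entry $r+1$ by $h'$ and fixes the first $r-q$ entries. Finally undo the preceding braids.
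\end{proof}

\begin{lem}\label{lem_large}
Every $x\in R^n$ satisfies $|\PB_n\,x|\ge c|\langle x\rangle|^n$. Consequently $|O_S(x)|\ge c|H_S(x)|^{|S|}$ for every $S$.
\end{lem}

\begin{proof}
After a right translation, $x=m\in G^n$. Let $H=\langle m\rangle$. Call a conjugacy class of $H$ frequent if it contains more than $q^2$ entries of $m$, and let $N$ be the normal subgroup generated by the frequent classes. By \eqref{eq_HS} there is a set $B$ of bounded size, with $H_B(m)=H$, which contains all strands in infrequent classes and more than $q^2$ strands in each frequent class.

Reduce all labels and longitudes modulo $N$. A strand $j\notin B$ then has trivial meridian. By \eqref{eq_clasp}, the clasps $A_{ij}$ change only $\ell_j$, and they multiply it by elements that generate $H/N$. So the reduced orbit has at least $|H/N|^{n-|B|}$ points. The braids of Lemma \ref{lem_move} fix the reduced point, and they produce every value of $(\ell_j)_{j\notin B}$ in $N^{n-|B|}$. All fibres of the reduction map on the orbit have the same size, so the orbit has at least $|H|^{n-|B|}$ points.
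\end{proof}

Fix $H\le G$ and put $R_H:=H\times H$. Let $\mc F$ be the free group on symbols $[g]$, $g\in H$, let $\mc R=\ker(\mc F\to H)$, and let $U:=\mc F/[\mc F,\mc R]$. This is a central extension of $H$. By Hopf's formula its commutator subgroup $U'$ has order $\fm(H)$. For $x\in R_H^n$ define
$$
\iota(x):=\prod_{k=1}^n[\ell_k][g_k][\ell_k]^{-1}\in U.
$$
This is invariant under the $\sigma_i$ and the $\theta_k$, and its class modulo $U'$ records the multiplicities of the labels. For $g\in H^n$, let $\Omega_g\subseteq R_H^n$ be the set of the $|H|^n$ points with labels $g$. We say that $g$ is \emph{$r$-rich on $S$} if every element of $H$ occurs at least $r$ times among the $g_k$ with $k\in S$.

\begin{prop}\label{prop_orbits}
There is $r_0$ such that the following hold whenever $g\in H^n$ is $r$-rich on $S$ and $r\ge r_0$.
\begin{enumerate}[label=(\alph*)]
\item The $\Gamma_S$-orbits on $\Omega_g$ are the fibres of $x\mapsto((x_k)_{k\notin S},\iota(x))$.
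\item If the longitudes outside $S$ are fixed and those in $S$ are independent and uniform in $H$, then $\iota(x)$ is within $Ce^{-cr}$ of the uniform law on a coset of $U'$.
\end{enumerate}
In particular, $|O_S(x)|=(1+O(e^{-cr}))|H|^{|S|}/\fm(H)$ for $x\in\Omega_g$.
\end{prop}

\begin{proof}
Applying $b_S$ reduces both statements to the case $S=[n]$.

(a) Let $\mc M$ be the monoid of braid orbits on $\bigsqcup_nR_H^n$ under concatenation. It has generators $y\in R_H$ and relations $yy'=(m(y)\cdot y')y$. The elements $y^q$ are central, and inverting them gives the group $\mc G$ with the same presentation. Conjugation acts on the generators through $m:\mc G\to H$. So $\ker m$ is central, and the elements $(g,1)$ generate $\mc G$. Hence $[g]\mapsto(g,1)$ defines a surjection $U\to\mc G$. Its composite with $\iota$ is the identity, so $\iota:\mc G\to U$ is an isomorphism. Thus $\iota(x)=\iota(x')$ implies $xz=x'z$ in $\mc M$ for some product $z$ of elements $y^q$.

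We now cancel $z$. For $\mathbf n\in\bZ^H$ with all entries at least $q^2$, let $\mc M(\mathbf n)$ be the set of orbits with these label multiplicities. If $y$ has label $h$, then multiplication by $y^q$ maps $\mc M(\mathbf n)$ onto $\mc M(\mathbf n+q\one_h)$. Indeed, a tuple of the latter type has $q$ equal entries with label $h$. We gather them into a block and turn it into $y^q$, which is possible because the other meridians generate $H$ by Jordan's theorem. So $|\mc M(\mathbf n)|$ is nonincreasing on each residue class modulo $q$, and is constant above a point where it attains its minimum. These maps are therefore bijective once all entries of $\mathbf n$ are large. For large $r_0$ we conclude that $x'=bx$ for a braid $b$.

If $x,x'\in\Omega_g$, then the permutation of $b$ preserves the labels. To replace $b$ by an element of $\Gamma_n$, it is enough to realize each transposition of two strands with equal labels by a framed braid fixing $x$. Bring the two strands to the last two positions, and make their entries equal by Lemma \ref{lem_move} with $B=[n-2]$. At the resulting point $\sigma_{n-1}$ and $\theta_{n-1}$ agree, so $\theta_{n-1}^{-1}\sigma_{n-1}$ fixes it. Conjugating back gives the required braid.

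(b) The centre of $U$ is finitely generated and has finite index. So $U$ has a finite quotient $\overline U$ in which $U'$ embeds. Let $\pi$ be an irreducible unitary representation of $\overline U$. The average of $\pi([\ell][h][\ell]^{-1})$ over $\ell\in H$ is the scalar $\Tr\pi([h])/\dim\pi$. If $\dim\pi>1$, then some $\pi([h])$ is not scalar, and hence $\|\bE\pi(\iota(x))\|\le e^{-cr}$. Characters of degree $1$ are constant on cosets of $U'$. Fourier inversion completes the proof.
\end{proof}

Call $m\in G^n$ \emph{spread} if each conjugacy class of $G$ contains at least $n/(2q)$ of its entries. This condition is braid-invariant, and spread tuples generate $G$.

\begin{prop}\label{prop_mainterm}
As $n\to\infty$, we have $\tr\Pi\to\sum_{H\le G}\fm(H)$. If $\mc T$ is the set of generating tuples or the set of spread tuples, then $\tr(\mc T\Pi)\to\fm(G)$.
\end{prop}

\begin{proof}
By \eqref{eq_trace}, $\tr(\mc T\Pi)=\sum_{m\in\mc T}|O_{[n]}(m)|^{-1}$. Group the terms by $H=\langle m\rangle$. All but an exponentially small proportion of $H^n$ is $\frac{3n}{4q}$-rich, and the exceptions contribute $O(e^{-cn})$ by Lemma \ref{lem_large}. The rich tuples contribute $\fm(H)+O(e^{-cn})$ by Proposition \ref{prop_orbits}.
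\end{proof}

\section{Error term of the moments}\label{Sec4}

\subsection{Some lemmas}
A \emph{state} on $\mc H_n$ is a positive operator $\rho$ with $\Tr\rho=1$. We write $\rho(B):=\Tr\rho B$, $\Ent(\rho):=-\Tr\rho\log\rho$, and $D(\rho\|\rho'):=\Tr\rho(\log\rho-\log\rho')$. We use two standard facts. The first is the Gibbs variational principle $\Ent(\rho)-\rho(B)\le\log\Tr e^{-B}$ for self-adjoint $B$. The second is that $D$ does not increase under completely positive trace-preserving maps \cite{Lin75}.

For $|S|=s$, let $\rho_S$ be the state on $\mc H_s$ obtained from $b_S\rho b_S^{-1}$ by tracing out the last $n-s$ factors. By \eqref{eq_layers}, $(\rho_S)_{T'}=\rho_T$ for $T\subseteq S$. Put
$$
\Psi_n(\rho):=\Ent(\rho)-n\log q-\rho(\tau L+\kappa F).
$$
The maximum of $\Psi_n$ is $\log Z_n(\tau)$. The next lemma is a braided form of Han's inequality \cite{Han78}. For ordinary tensor products, the use of such inequalities to bound traces goes back to Carlen and Lieb \cite{CL08}.

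\begin{lem}\label{lem_entropy}
If $S$ is a uniformly random subset of $[n]$ of size $s\ge2$, then $\bE\Psi_s(\rho_S)\ge\frac sn\Psi_n(\rho)$.
\end{lem}

\begin{proof}
Counting pairs and single indices gives $\bE\rho_S(L)=\frac sn\rho(L)$ and $\bE\rho_S(F)=\frac sn\rho(F)$. It therefore suffices to show that $s\mapsto\bE\,\Ent(\rho_S)$, which vanishes at $0$, is concave. This follows by averaging the inequality
\begin{equation}\label{eq_ssa}
\Ent(\rho_{S\cup\{k,l\}})+\Ent(\rho_S)\le\Ent(\rho_{S\cup\{k\}})+\Ent(\rho_{S\cup\{l\}})\qquad(k<l,\ k,l\notin S).
\end{equation}
To prove it we may assume $S\cup\{k,l\}=[n]$. Let $\omega=b_S\rho b_S^{-1}$, let $\Tr_n$ trace out the last factor, and let $\Phi(B)=\Tr_n(\sigma_{n-1}B\sigma_{n-1}^{-1})$. By \eqref{eq_layers}, the states $\Tr_n\omega$ and $\Phi(\omega)$ are unitarily equivalent to $\rho_{S\cup\{k\}}$ and $\rho_{S\cup\{l\}}$ respectively. On two strands,
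$$
\sigma(|y\rangle\langle y'|\otimes1)\sigma^{-1}=\sum_{z\in R}|m(y)\cdot z,\,y\rangle\langle m(y')\cdot z,\,y'|.
$$
The partial trace of this operator over the second factor is the identity if $y=y'$, and is $0$ otherwise. Hence $\Phi(\Tr_n\omega\otimes\upsilon)=\rho_S\otimes\upsilon$, where $\upsilon=q^{-2}\cdot1$ is the uniform state on $\mc H_1$. It follows that
$$
D(\omega\,\|\Tr_n\omega\otimes\upsilon)\ge D(\Phi(\omega)\,\|\,\rho_S\otimes\upsilon).
$$
Since $\Phi(\omega)$ has marginal $\rho_S$ on its first $n-2$ factors, this is \eqref{eq_ssa}.
\end{proof}

\begin{lem}\label{lem_product}
If $S\cup S'=[n]$, then $\|\Pi_S\Pi_{S'}-\Pi\|_2^2\le Ce^{-c|S\cap S'|}$.
\end{lem}

\begin{proof}
Put $I=S\cap S'$. The left side equals
$$
\tr(\Pi_S\Pi_{S'})-\tr\Pi=\sum_{m\in G^n}\left(\frac{|O_S(m)\cap O_{S'}(m)|}{|O_S(m)||O_{S'}(m)|}-\frac1{|O_{[n]}(m)|}\right).
$$
Fix $H=H_S(m)$ and $H'=H_{S'}(m)$. By \eqref{eq_HS} there are at most $|H|^{|S\setminus I|}|H'|^{|S'\setminus I|}|H\cap H'|^{|I|}$ such $m$. Points of $O_S(m)\cap O_{S'}(m)$ agree with $m$ outside $I$, so there are at most $\min(|H|,|H'|)^{|I|}$ of them. By Lemma \ref{lem_large}, these $m$ contribute at most
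$$
C\left(\frac{|H\cap H'|}{\max(|H|,|H'|)}\right)^{|I|}.
$$
This is at most $C2^{-|I|}$ if $H\ne H'$. If $H=H'$, then $m\in H^n$ and each term is at most $C|H|^{-n}$. The tuples that are not $\frac{|I|}{2q}$-rich on $I$ therefore contribute $O(e^{-c|I|})$. For the others we may assume $|I|$ large. Proposition \ref{prop_orbits} gives $O_S(m)\cap O_{S'}(m)=O_I(m)$ and determines all four orbit sizes, so the term is $O(e^{-c|I|}|H|^{-n})$.
\end{proof}

For $X\subseteq[n]$ define
$$
e_X:=\Pi_{[n]\setminus X},\qquad P_X:=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}e_{X'},\qquad P^{(j)}:=\sum_{|X|=j}P_X.
$$
We abbreviate $e_k=e_{\{k\}}$ and $P_k=P_{\{k\}}$. Thus $P^{(0)}=\Pi$, and $P_k=e_k-\Pi$ is a projection. Informally, $P_X$ selects the vectors whose set of exceptional strands is $X$. Proposition \ref{prop_mainterm} gives $\tr e_X\le Cq^{|X|}$. Lemma \ref{lem_product}, applied to the strands outside $X\cap X'$, gives
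$$
\|e_Xe_{X'}-e_{X\cap X'}\|_2^2\le Cq^{|X\cap X'|}e^{-c(n-|X\cup X'|)}.
$$
So there is $\delta_0\in(0,1/10)$ such that
\begin{equation}\label{eq_lattice}
\|e_Xe_{X'}-e_{X\cap X'}\|_2\le Ce^{-cn}\qquad(|X|,|X'|\le\delta_0n).
\end{equation}
If these products were exact, M\"obius inversion would make the $P_X$ mutually orthogonal projections with $e_X=\sum_{X'\subseteq X}P_{X'}$. For sets of bounded size, the relations $P_XP_{X'}=\one_{X=X'}P_X$ and $e_XP_{X'}=\one_{X'\subseteq X}P_{X'}$ therefore hold up to $O(e^{-cn})$ in $\|\cdot\|_2$.

For $0<\delta\le\delta_0$, let $N_\delta:=\bE e_X$, where $X$ is a uniformly random set of size $\lfloor\delta n\rfloor$.

\begin{lem}\label{lem_N}
Fix $\delta\le\delta_0$ and an integer $K\ge0$. There are numbers $0\le a_j\le1$ and a positive operator $B$, with $\tr B$ negligible, such that
$$
N_\delta\le\sum_{j=0}^Ka_jP^{(j)}+2\delta^{K+1}+B.
$$
\end{lem}

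\begin{proof}
Let $\Delta_X:=e_X-\sum_{X'\subseteq X,\,|X'|\le K}P_{X'}$. Then $\Delta:=\bE\Delta_X=N_\delta-\sum_{j\le K}a_jP^{(j)}$, where $a_j$ is the probability that $X$ contains a given $j$-set. We have $\Delta_X=0$ for $|X|\le K$, and in general $\|\Delta_X\|_2\le C^{|X|}$ and $\|\Delta_X\|\le n^{O(1)}$. By \eqref{eq_lattice},
$$
\|\Delta_X\Delta_{X'}-\Delta_{X\cap X'}\|_2\le n^{O(1)}e^{-cn}\qquad(|X|,|X'|\le\delta n).
$$
Let $r=\lceil\log^2n\rceil$, and let $X_*$ be the intersection of $r$ independent copies of $X$. Since $\bP(|X_*|=j)\le(n\delta^r)^j$,
$$
\|\Delta^r\|_2\le\bE\|\Delta_{X_*}\|_2+n^{O(r)}e^{-cn}\le n^{O(1)}\delta^{r(K+1)}.
$$
Put $b=2\delta^{K+1}$ and $B=b(\Delta/b)^{2r}$. As $\Delta$ is self-adjoint, $\Delta\le b+B$. Finally, $\tr B\le n^{O(1)}4^{-r}$.
\end{proof}

The last lemma of this subsection will start the induction.

\begin{lem}\label{lem_base}
$\lim_{n\to\infty}\lim_{\tau\to\infty}Y_n(\tau)=0$.
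\end{lem}

\begin{proof}
Let $\Pi^0$ be the projection onto $\ker L$, the space of $\PB_n$-invariant vectors. The inner limit is $\tr((\Pi^0-\Pi)e^{-\kappa F})$, and $\tr\Pi^0\le C$ by Lemma \ref{lem_large}. Let $|X|\le\sqrt n$. Then $\Pi^0e_X=\Pi^0\prod_{k\notin X}\Pi_{\{k\}}$ is the projection onto the invariants of the group generated by $\PB_n$ and $\Gamma_{[n]\setminus X}$.

If $m\in H^n$ is sufficiently rich on $[n]\setminus X$, then its orbit under this group is all of $O_{[n]}(m)$. Indeed, Lemma \ref{lem_move} adjusts the entries in $X$, and Proposition \ref{prop_orbits}(a) adjusts the others. The remaining $m$ are controlled by Lemma \ref{lem_large}, so $\tr(\Pi^0e_X-\Pi)\le Ce^{-cn}$. Since $\one_{F\le\sqrt n}\le\sum_{|X|\le\sqrt n}\prod_{k\notin X}\Pi_{\{k\}}$, the inner limit is at most $n^{O(\sqrt n)}e^{-cn}+Ce^{-\kappa\sqrt n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_general}: One exceptional strand}
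Let $Q_k:=\frac1{n-1}\sum_{j\ne k}\re A_{jk}$. Clasps that avoid $k$ act trivially on the image of $P_k$, so $(1-L)P_k=Q_kP_k$. Hence
$$
\Xi:=(1-L)P^{(1)}(1-L)=\sum_kQ_kP_kQ_k.
$$
The next proposition shows that $L$ is close to $1$ on vectors with one exceptional strand. This is where the constant in the threshold comes from.

\begin{prop}\label{prop_one}
We have $\|Q_kP_k\|_2^2\le C/n$ and $\|\Xi\|_2^2\le C(\log n)^2/n$.
\end{prop}

\begin{proof}
Let $u=\lceil\log^2n\rceil$ and
$$
d_{kl}:=\tr(Q_kP_kQ_k\cdot Q_lP_lQ_l)=\|P_lQ_lQ_kP_k\|_2^2.
$$
We prove that $d_{kk}\le Cn^{-2}$, and that $d_{kl}$ is negligible if $k$ and $l$ have cyclic distance at least $5u$. This suffices, since $\|\Xi\|_2^2=\sum_{k,l}d_{kl}$ and the Cauchy--Schwarz inequality gives $d_{kl}^2\le d_{kk}d_{ll}$ and $\|Q_kP_k\|_2^2\le\|P_k\|_2\,d_{kk}^{1/2}$. By cyclic symmetry we may take $k=n$. Thus either $l=n$ or $5u\le l\le n-5u$, and
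$$
d_{nl}=\sum_{m\in G^n}\|v_m\|^2,\qquad v_m:=P_lQ_lQ_nP_n\delta_m=(e_lQ_lQ_ne_n-\Pi)\delta_m.
$$

Fix $H=\langle m_1,\dots,m_{n-1}\rangle$. There are at most $q|H|^n$ such $m$, and $\|v_m\|^2\le\|e_n\delta_m\|^2\le C|H|^{-n}$. At a negligible cost we may therefore assume that $(m_1,\dots,m_{n-1})$ is $\frac u{2q}$-rich on every interval of length $u$. Let $O=O_{[n-1]}(m)$. For $x\in O$, the first $n-1$ entries lie in $R_H$, and the meridians on every such interval generate $H$.

The operator $Q_lQ_n$ is an average of braids $b=A_{j'l}^{\pm1}A_{jn}^{\pm1}$, each of which changes at most four entries. If $l\ne n$, then for each $b$ there are intervals $I_-<l<I_+$ of length $u$ in $[n-1]$ that $b$ does not touch.

\smallskip
\emph{Case 1: $m_n\in H$ and $l\ne n$.} We claim that, for uniform $x\in O$, the longitude $\ell_l(bx)$ is uniform in $H$ up to a negligible error. By Proposition \ref{prop_orbits}, the orbit $O_{[n]}(m)$ splits according to the value of $\ell_l$ into $|H|$ orbits of $\Gamma_{[n]\setminus\{l\}}$, whose sizes agree up to a negligible relative error. So the claim implies that $|H|^n\|v_m\|^2$ is negligible.

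Let $a_\pm=\iota(x_{I_\pm})$. By \eqref{eq_clasp}, the effect of $b$ depends on $x_{I_\pm}$ only through $a_\pm$. By Proposition \ref{prop_orbits} we may, with negligible error, sample as follows. Choose $a_\pm$ uniformly in their cosets of $U'$, choose the other longitudes in $[n-1]$ uniformly in $H$, and condition on $\iota(x)=\iota(m)$. Under this law $\ell_l$ is uniform. Modulo $[H,H]$, the braid $b$ multiplies $\ell_l$ by an element depending only on the labels. Hence $\ell_l(bx)$ is uniform modulo $[H,H]$.

Now let $J\ni l$ be the set of strands between $I_-$ and $I_+$. For $v\in U'$ with image $\bar v\in[H,H]$, consider the map
$$
(a_-,\,x_J,\,a_+)\longmapsto(a_-v^{-1},\ \bar v\cdot x_J,\ va_+).
$$
It preserves $\iota(x)$, and hence the law just described. By \eqref{eq_clasp} it commutes with every clasp avoiding $I_-\cup I_+$. So the law of $\ell_l(bx)$ is invariant under left multiplication by $[H,H]$. This proves the claim.

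\smallskip
\emph{Case 2: $m_n\in H$ and $l=n$.} We work on the invariant set $\Omega_m$. By Proposition \ref{prop_orbits}, a function in the image of $P_n$ has the form $\phi(\ell_n,\iota)$. If its mean square is $1$, then it is bounded by $C$, and $\sum_{h\in H}\phi(h,v)$ is negligible for each $v$.

For $x\in\Omega_m$ let $h_j=w_j^{-1}m(x_j)w_j$, where $w_j=m(x_{j+1})\cdots m(x_{n-1})$. Let $\eta(x)$ be the total variation distance from the empirical law of $h_1,\dots,h_{n-1}$ to the uniform law on $H$. By \eqref{eq_clasp}, $A_{jn}$ and $A_{jn}^{-1}$ multiply $\ell_n$ by $h_j$ and by $m(x_n)^{-1}h_j^{-1}m(x_n)$. Hence $|Q_n\phi(x)|\le C\eta(x)$, up to a negligible term. The norm of $P_nQ_n^2P_n$ on $\ell^2(\Omega_m)$ is therefore at most $C\,\bE_{x\in\Omega_m}\eta(x)^2$, and
$$
|H|^n\|v_m\|^2\le C\,\bE_{x\in\Omega_m}\eta(x)^4,
$$
both up to negligible terms. For uniform $x\in R_H^n$ the $h_j$ are independent and uniform, so $\bE\eta^4\le Cn^{-2}$. The sum over $m$ is thus $O(n^{-2})$.

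\smallskip
\emph{Case 3: $m_n\notin H$ and $l\ne n$.} Lemma \ref{lem_large} gives $\|\Pi\delta_m\|^2\le C(2|H|)^{-n}$. We prove the same bound for $\|e_l\delta_y\|^2$ when $y=bx$ with $x\in O$. Write $h=m(y_l)$. The group $H_{[n]\setminus\{l\}}(y)$ is generated by the $m(y_i)$ with $i<l$ and the $hm(y_i)h^{-1}$ with $i>l$. The intervals $I_\pm$ show that it contains $H$ and $hHh^{-1}$.

If it were equal to $H$, then $h$ would normalize $H$ and all other meridians of $y$ would lie in $H$. So $H$ would be normal in $\langle y\rangle=\langle m\rangle$. But $m(y_n)\in H$ is conjugate in $\langle m\rangle$ to $m_n\notin H$, a contradiction. The group therefore has order at least $2|H|$, and Lemma \ref{lem_large} applies. This case contributes $O(2^{-n})$.

\smallskip
\emph{Case 4: $m_n\notin H$ and $l=n$.} Again $\Pi\delta_m$ can be ignored. By convexity it suffices to prove $\|e_nQ_n^2\delta_x\|^2\le Cn^{-2}|H|^{-n}$ for $x\in O$. This vector is the average of the $4(n-1)^2$ vectors $e_n\delta_y$, where $y=A_{j'n}^{\pm1}A_{jn}^{\pm1}x$. An untouched interval shows that $H_{[n-1]}(y)\supseteq H$, so each has squared norm at most $C|H|^{-n}$. The terms with $j=j'$ have total weight $1/(n-1)$. The terms with $H_{[n-1]}(y)\ne H$ have squared norm at most $C(2|H|)^{-n}$.

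Consider a remaining term. Its first $n-1$ meridians lie in $H$, so $m(y_n)\notin H$. By \eqref{eq_clasp}, the first clasp multiplies $\ell_j$ by an $H$-conjugate of $m_n^{\pm1}$, and hence $\ell_j(y)\notin H$. The inverse of the second clasp multiplies $\ell_{j'}(y)$ by an $H$-conjugate of $m(y_n)^{\pm1}$, and the result is $\ell_{j'}(x)\in H$. Hence $\ell_{j'}(y)\notin H$, and
$$
\{i<n:\ell_i(y)\notin H\}=\{j,j'\}.
$$
This set is constant on $O_{[n-1]}(y)$. So terms with different pairs $\{j,j'\}$ are orthogonal. Each pair has weight $O(n^{-2})$, and the required bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_general}: The induction}
Let $\delta=\delta_0$ and $s=n-\lfloor\delta n\rfloor$. We first show that there are $\epsilon_0,C_1>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $n\ge n_0(\epsilon)$ and $\tau\ge\log n+\log(C_1/\epsilon)$, then
\begin{equation}\label{eq_step}
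Y_s(\tau)\le\epsilon\quad\Longrightarrow\quad Y_n(\tau)\le\epsilon/2.
\end{equation}

Suppose that $Y_s(\tau)\le\epsilon$ and $Y:=Y_n(\tau)>\epsilon/2$. Put $W'=(1-\Pi)W$ and $\rho=q^{-n}W'/Y$. Then $\Psi_n(\rho)=\log Y$ and $\rho(\Pi)=0$. Splitting the spectrum of $L$ at $1-1/\log n$ gives
$$
W'\le e^{-\tau(1-1/\log n)}+(\log n)^2(1-L)W'(1-L).
$$
We have $P^{(1)}\ge0$, $\tr P^{(1)}\le Cn$ and $\|W'\|_2^2\le Y$. Therefore
$$
\rho(P^{(1)})\le\frac{Cne^{-\tau(1-1/\log n)}}{Y}+\frac{(\log n)^2\|\Xi\|_2}{\sqrt Y}\le\frac C{C_1}+o(1)
$$
by Proposition \ref{prop_one}. Here $C$ does not depend on $\epsilon$, and the $o(1)$ is uniform in $\tau$. Choose $C_1$ large. Lemma \ref{lem_N} with $K=1$ then gives $\rho(N_\delta)\le3\delta^2$ for $n\ge n_0(\epsilon)$.

Let $C_0\ge1$ bound $\tr\Pi$ for every number of strands, and let $\lambda=\log(C_0/\epsilon)$. For every $S$ of size $s$, the variational principle gives
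$$
\Psi_s(\rho_S)-\lambda\rho(\Pi_S)\le\log\bigl(Y_s(\tau)+C_0e^{-\lambda}\bigr)\le\log(2\epsilon).
$$
Average over $S$ and apply Lemma \ref{lem_entropy}. Since $s/n\le1-\delta/2$,
$$
(1-\delta/2)\log(\epsilon/2)\le\frac sn\log Y\le\log(2\epsilon)+3\delta^2\log(C_0/\epsilon).
$$
This says that $(\delta/2-3\delta^2)\log(1/\epsilon)\le C$, which fails if $\epsilon_0$ is small. This proves \eqref{eq_step}.

By Lemma \ref{lem_base} we can choose a large $n_1\ge n_0(\epsilon_0)$, and then $a_0\ge\log(C_1/\epsilon_0)$, such that $Y_n(\log n+a_0)\le\epsilon_0/2$ for $n_1\le n\le2n_1$. Induction on $n$, using \eqref{eq_step} and monotonicity in $\tau$, extends this bound to all $n\ge n_1$. For $a\ge a_0$ let $y=\limsup_nY_n(\log n+a)\le\epsilon_0/2$. If $y\ge C_1e^{-a}$, then \eqref{eq_step} with $\epsilon=3y/2$ gives $y\le3y/4$, which is absurd. This proves the first assertion.

For the second assertion we may assume $a<a_0$. Lemma \ref{lem_entropy} gives $Z_n(\tau)\le Z_{s'}(\tau)^{n/s'}$ for $2\le s'\le n$. Take $\tau=\log n+a$ and $s'=\lfloor e^{a-a_0}n\rfloor$, so that $\tau\ge\log s'+a_0$. \qed

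\subsection{Proof of Theorem \ref{main_moment}: The fundamental class}
If $\gamma\in\Gamma_n$ fixes $x\in R^n$, then the meridians of $x$ define $\varphi:\pi_1M(\gamma)\to G$. Put $z_x(\gamma):=\varphi_*[M(\gamma)]\in H_3(G)$. A similar class for braids appears in \cite[Section 4.4]{SW26}. We need four properties.
\begin{enumerate}[label=(\roman*)]
\item $z_x$ is a homomorphism on the stabilizer of $x$.
\item $z_{bx}(b\gamma b^{-1})=z_x(\gamma)$ for every framed braid $b$.
\item Appending unbraided strands with framing $0$ does not change $z_x(\gamma)$.
\item Every element of $H_3(G)$ equals $z_m(\gamma)$ for some $n$, $m\in G^n$ and $\gamma$.
\end{enumerate}
To see (i) and (ii), recall that $M(\gamma)$ is the open book with monodromy $\gamma$ whose page $\Sigma$ is a disc with $n$ holes. The point $x$ is a homomorphism to $G$ from the fundamental groupoid of $\Sigma$, with one base point on each boundary circle. It gives a map $\Sigma\to BG$ that $\gamma$ preserves up to a homotopy relative to $\partial\Sigma$. The solid tori of the binding map through the $1$-complex $\partial\Sigma$. So $z_x(\gamma)$ is the class of the mapping torus in $H_3(BG,\partial\Sigma)\cong H_3(G)$. This class is invariant under conjugation and additive when homotopies are stacked. Property (iii) holds because the new summands $S^1\times S^2$ have free fundamental group. Property (iv) follows from Lickorish's theorem, since every $3$-dimensional homology class is represented by a closed oriented $3$-manifold.

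Let $\chi$ be a nontrivial character of $H_3(G)$. Let $\mc H_n^\chi$ be the direct sum, over the $\Gamma_n$-orbits of points $x$ with spread meridians, of the representations induced from $\chi\circ z_x$. It is a monomial representation whose basis is indexed by these points, and
\begin{equation}\label{eq_twisted}
q^{-n}\Tr(\gamma\mid\mc H_n^\chi)=\sum_{\varphi\text{ spread}}\chi(\varphi_*[M(\gamma)]).
\end{equation}
The nonzero matrix entries are $|H_3(G)|$th roots of unity, so the clasps and twists have bounded order.

\begin{lem}\label{lem_twisted}
If $\tau-\log n$ is bounded below, then $q^{-n}\Tr(W\mid\mc H_n^\chi)\to0$.
\end{lem}

\begin{proof}
By (iv), choose $m^0$ and $\gamma^0$ with $\chi(z_{m^0}(\gamma^0))\ne1$. Fix a large $r$. Call $y\in R^r$ good if each conjugacy class contains at least $r/(4q)$ of its meridians. We claim that $\chi\circ z_y$ is nontrivial for good $y$. After a right translation, each element of $G$ occurs at least $\lfloor r/(4q^2)\rfloor$ times as a label. Braid strands with labels $m^0$ to the first positions, and set their longitudes to $1$ by Lemma \ref{lem_move}. The claim now follows from (ii) and (iii).

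Let $|S|=r$, and consider a $\Gamma_S$-orbit on which the entries in $S$ form a good tuple. By the claim, its span in $\mc H_n^\chi$ has no nonzero $\Gamma_S$-invariant vector. The orbit has at most $q^r$ points, so only finitely many monomial representations occur. Hence on this span
$$
\sum_{i<j\text{ in }S}(1-\re A_{ij})+\sum_{k\in S}(1-\Pi_{\{k\}})\ge c.
$$
For a spread point, at least half of the $r$-sets $S$ give a good tuple if $r$ is large. Averaging over $S$ shows that $L+F\ge cn$ on $\mc H_n^\chi$. Thus $W\le e^{-cn}e^{-(\tau-1)L-\kappa F/2}$ on $\mc H_n^\chi$.

The operator $e^{-(\tau-1)L-\kappa F/2}$ is the expectation of a random element of $\Gamma_n$, whose law can be taken to be the same for $\mc H_n^\chi$ and $\mc H_n$. By \eqref{eq_count} and \eqref{eq_twisted}, its trace on $\mc H_n^\chi$ is at most its trace on $\mc H_n$. The latter is $O(q^n)$ by Theorem \ref{thm_general}.
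\end{proof}

\begin{proof}[Proof of Theorem \ref{main_moment}]
By \eqref{eq_reduction} and Proposition \ref{prop_mainterm}, the expected numbers of surjections and of spread surjections both tend to $\fm(G)$. So the surjections that are not spread contribute $o(1)$. For $\chi\ne1$, Lemmas \ref{lem_holder} and \ref{lem_twisted} show that the expectation of \eqref{eq_twisted} tends to $0$. Fourier inversion on $H_3(G)$ gives \eqref{eq_moments}.
\end{proof}

\section{Sharpness of the threshold}\label{Sec5}

In this section $\tau=\log n+a+o(1)$ for a fixed real $a$. Tuples with any bounded number of exceptional strands now contribute to the moment. We first show that a state with small $\rho(L)$ and free energy $\Psi_n(\rho)$ bounded below must give weight to few exceptional strands.

\begin{lem}\label{lem_lower}
Fix $E\ge0$. Let $\rho$ be states, defined along a sequence of $n$, with $\Psi_n(\rho)\ge-C$ and $\rho(L)\le E+o(1)$. Then $\liminf\rho(N_\delta)\ge(\delta/2)^E$.
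\end{lem}

\begin{proof}
Let $\omega_s=q^{-s}W/Z_s(\tau)$ be the Gibbs state on $\mc H_s$, and let $s\ge cn$. By Lemma \ref{lem_entropy} and Theorem \ref{thm_general}, a uniformly random $s$-set $S$ satisfies
$$
\bE D(\rho_S\|\omega_s)=\log Z_s(\tau)-\bE\Psi_s(\rho_S)\le C.
$$
For $0\le B\le1$ and $\lambda>0$, monotonicity of $D$ under the measurement $(B,1-B)$ gives
$$
\lambda\rho_S(B)\le D(\rho_S\|\omega_s)+\log(1+e^\lambda\omega_s(B)).
$$
Letting $\lambda$ grow slowly and using $Z_s(\tau)\ge1$, we obtain the following, even if $B$ depends on $S$:
\begin{equation}\label{eq_contiguous}
\text{if $\tr(WB)\to0$ uniformly on $\mc H_s$, then $\bE\rho_S(B)\to0$.}
\end{equation}

Now let $S$ contain each index independently with probability $t\in(0,1)$, and put $\phi(t)=\liminf\bE\rho(\Pi_S)$. For $0<\eta<1$, the projection $B=(1-\Pi)\one_{L\le1-\eta}$ on $\mc H_s$ satisfies
$$
\tr(WB)\le e^{b(1-\eta)}Y_s(\tau+b)\le Ce^{-\eta b}+o(1)
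$$
for every large $b$. So \eqref{eq_contiguous} applies to it. Since $1-\Pi\le L/(1-\eta)+B$ and $\bE\rho_S(L)\le t\rho(L)$, letting $\eta\to0$ gives $\phi(t)\ge1-tE$.

Let $S'$ be an independent copy of $S$, and let $B=|\Pi_S\Pi_{S'}-\Pi_{S\cup S'}|^2$, viewed on the strands $S\cup S'$. With high probability $|S\cap S'|\ge t^2n/2$. Lemma \ref{lem_product} and \eqref{eq_contiguous} give $\bE\rho_{S\cup S'}(B)\to0$. By the Cauchy--Schwarz inequality,
$$
\bE\rho(\Pi_{S\cup S'})=\rho\bigl((\bE\Pi_S)^2\bigr)+o(1)\ge(\bE\rho(\Pi_S))^2+o(1).
$$
Hence $\phi(1-(1-t)^2)\ge\phi(t)^2$. Iterating, for $0<v<1$ and large $r$,
$$
\phi(1-v)\ge\bigl(1-E(1-v^{2^{-r}})\bigr)^{2^r},
$$
and the right side tends to $v^E$ as $r\to\infty$. Take $v=\delta/2$. The complement of $S$ then has size at most $\delta n$ with high probability, and $e_X$ is increasing in $X$. The lemma follows.
\end{proof}

\begin{prop}\label{prop_window}
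For every integer $K\ge0$,
$$
\limsup_{n\to\infty}\Bigl\|W-e^{-\kappa F}\sum_{j=0}^Ke^{-j\tau}P^{(j)}\Bigr\|_1\le Ce^{-K},
$$
where $C$ does not depend on $K$.
\end{prop}

\begin{proof}
Let $|X|=j\le K$. Clasps avoiding $X$ act trivially on the image of $P_X$. So $(j-L)P_X=\sum_{k\in X}Q'_kP_X+O(1/n)$ in $\|\cdot\|_2$, where $Q'_k$ is the average of $\re A_{ik}$ over $i\notin X$. Up to a negligible error $P_X=(e_X-e_{X\setminus\{k\}})P_X$. The operators $Q_k'$ and $e_X-e_{X\setminus\{k\}}$ are $Q_k$ and $P_k$ for the strands $([n]\setminus X)\cup\{k\}$. Proposition \ref{prop_one} therefore gives $\|(L-j)P_X\|_2^2=O(1/n)$. The $P_X$ are orthogonal projections up to negligible errors and have rank $O(q^n)$. Hence
$$
\|(L-j)P^{(j)}\|_2^2=O(n^{j-1}).
$$

Let $V_j$ be the spectral projection $\one_{|L-j|\le\log^{-2}n}$. Then $\|(1-V_j)P^{(j)}\|_2^2=O(n^{j-1}\log^4n)$. Let $\widetilde P_j\le V_j$ be the spectral projection of $V_jP^{(j)}V_j$ for $[1/2,\infty)$, which is a nearest projection to that operator in $\|\cdot\|_2$. As $P^{(j)}$ is at negligible distance from a projection,
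\begin{equation}\label{eq_close}
\|\widetilde P_j-P^{(j)}\|_2^2=O(n^{j-1}\log^4n).
\end{equation}
Both operators have rank $O(n^jq^n)$, so $\|\widetilde P_j-P^{(j)}\|_1=o(n^j)$.

Define $\widehat L$ to be $j$ on the image of $V_j$ for each $j\le K$, and $L$ elsewhere. Then $\widehat W:=e^{-\tau\widehat L-\kappa F}$ commutes with every $\widetilde P_j$, and $\widehat W\widetilde P_j=e^{-j\tau}e^{-\kappa F}\widetilde P_j$. Theorem \ref{thm_general} gives $\|\widehat W-W\|_1\to0$ and
$$
\tr(\widehat W\one_{\widehat L>K})\le e^{-K}Z_n(\tau-1)+o(1)\le Ce^{-K}+o(1).
$$
It remains to prove that $\tr(\widehat WV)\to0$ for each $E\in\frac12\bZ\cap[0,K]$, where
$$
V:=\one_{E-1/2<\widehat L\le E}\Bigl(1-\sum_{j\le K}\widetilde P_j\Bigr).
$$
Suppose that $\tr(\widehat WV)\ge c$ along a subsequence, and let $\rho$ be the state proportional to $\widehat WV$. Then $\Psi_n(\rho)=\log\tr(\widehat WV)+o(1)$ and $\rho(L)\le E+o(1)$, so Lemma \ref{lem_lower} applies. On the other hand, $\|\widehat WV\|=O(n^{1/2-E})$ and $V\widetilde P_j=0$. For $j\le E$, \eqref{eq_close} gives
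$$
|\rho(P^{(j)})|\le\rho\bigl((P^{(j)})^2\bigr)+o(1)\le O(n^{1/2-E})\|VP^{(j)}\|_2^2+o(1)=o(1).
$$
By Lemma \ref{lem_N}, $\rho(N_\delta)\le2\delta^{\lfloor E\rfloor+1}+o(1)$. For small $\delta$ this contradicts Lemma \ref{lem_lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_window}]
Call a strand \emph{isolated} if no jump of the walk involves it, and let $J_n$ be the number of isolated strands. These are the isolated vertices of the random graph $G(n,1-e^{-\alpha_n})$. An isolated strand $k$ closes to a split unknot, so it contributes a free factor $\bZ/f_k\bZ$ to $\pi_1M_n$.

(a) Put $\tau=(n-1)\alpha_n$ and $\lambda=e^{-a}$. We have $\bE\binom{J_n}i\to\lambda^i/i!$, so $J_n$ is asymptotically Poisson with mean $\lambda$. Given the set of isolated strands, the other strands form the same model on $n-J_n$ strands, conditioned to have no isolated strand. They are independent of the framings of the isolated strands. Free products are continuous on $\mathrm{Prof}$, since they multiply the numbers of homomorphisms to each finite group. By Proposition \ref{prop_det}, it is therefore enough to prove \eqref{eq_moments} conditionally on $J_n=0$.

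Let $w=\bE\#\{g\in G:g^{f_1}=1\}$. Let $\mc T$ be the set of all tuples or the set of spread tuples, and let $\fm_{\mc T}$ be $\sum_{H\le G}\fm(H)$ or $\fm(G)$ accordingly. Let $T_n$ be the number of homomorphisms $\pi_1M_n\to G$ with meridian tuple in $\mc T$. Then $\bE T_n=\tr(\mc T\Theta e^{-\tau L})$, with $\Theta$ as in \eqref{eq_Theta}.

The operator $\Theta e_X$ is the expectation of a framed braid in which the strands of $X$ are split off. For $X$ of fixed size, Proposition \ref{prop_mainterm} thus gives $\tr(\mc T\Theta e_X)\to\fm_{\mc T}w^{|X|}$, and hence $\tr(\mc T\Theta P_X)\to\fm_{\mc T}(w-1)^{|X|}$. Here and below we use that Proposition \ref{prop_mainterm} and Lemma \ref{lem_twisted} hold, with the same proofs, if the thresholds in the definition of spread are moved by bounded amounts. Since $\|\Theta e^{\kappa F}\|\le1$, Proposition \ref{prop_window} gives
$$
\bE T_n\longrightarrow\fm_{\mc T}\sum_{j\ge0}\frac{\lambda^j(w-1)^j}{j!}=\fm_{\mc T}e^{(w-1)\lambda}.
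$$
Applying this to the strands outside a given set of $i$ isolated strands, we get
$$
\bE\Bigl[\binom{J_n}iT_n\Bigr]\longrightarrow\frac{(w\lambda)^i}{i!}\,\fm_{\mc T}e^{(w-1)\lambda}.
$$
For integers $J\ge0$ and $k\ge1$, the Bonferroni inequality reads
\begin{equation}\label{eq_bonf}
\Bigl|\one_{J=0}-\sum_{i<k}(-1)^i\binom Ji\Bigr|\le\binom Jk.
\end{equation}
It gives $\bE[T_n\one_{J_n=0}]\to\fm_{\mc T}e^{-\lambda}$, that is, $\bE[T_n\mid J_n=0]\to\fm_{\mc T}$. By M\"obius inversion over subgroups, the conditional expected number of surjections tends to $\fm(G)$. Hence those that are not spread contribute $o(1)$.

Let $T_n^\chi$ be the sum \eqref{eq_twisted} for $M_n$, where $\chi\ne1$. Fundamental classes add under connected sum. So Lemma \ref{lem_twisted} and \eqref{eq_Theta}, applied outside $i$ isolated strands, give $\bE[\binom{J_n}iT_n^\chi]\to0$ for each $i$. Since $|T_n^\chi|\le T_n$, \eqref{eq_bonf} gives $\bE[T_n^\chi\mid J_n=0]\to0$. Fourier inversion on $H_3(G)$ proves (a).

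(b) In this range $J_n\to\infty$ in probability, by the second moment method. Each framing is even with a fixed positive probability, and each isolated strand with even framing adds $1$ to $\dim H_1(M_n;\bF_2)$.

(c) Sufficiency is Theorem \ref{main}(a). If the condition fails, then (a) or (b) applies along a subsequence. In case (a), the limiting law of $\dim H_1(M_n;\bF_2)$ is its law under $\mu$ convolved with a Poisson law of positive mean. So in neither case is the limit $\mu$.
\end{proof}

\section{From the moments to the distribution}\label{Sec6}

We use the following parity theorem. Let $V$ be a symplectic space over a finite field $\Bbbk$ of characteristic $2$. Its Heisenberg group is the central extension of $V$ by $\bZ/4\bZ$, of exponent $4$, whose commutator pairing is the trace of the symplectic form. Let $\mathrm{ASp}(V)$ be the group of its automorphisms that fix $\bZ/4\bZ$ pointwise and are $\Bbbk$-linear on $V$.

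\begin{thm}\label{thm_parity}
(\cite[Theorem 1.1]{SW24}) Let $M$ be a closed oriented $3$-manifold and $V$ an irreducible symplectic representation of $\pi_1M$ over a finite field $\Bbbk$. If $\Bbbk$ has odd characteristic, then $\dim_\Bbbk H^1(\pi_1M,V)$ is even. If $\Bbbk$ has characteristic $2$ and the representation lifts to $\mathrm{ASp}(V)$, then $\dim_\Bbbk H^1(\pi_1M,V)\equiv\int_Mc_V\pmod2$, for a class $c_V\in H^3(\mathrm{ASp}(V),\bF_2)$ that does not depend on $M$.
\end{thm}

\begin{proof}[Proof of Proposition \ref{prop_det}]
Fix a finite group $G$ and write $\pi=\pi_1M$. For a function $\psi$ of pairs $(M,\varphi)$ with $\varphi\in\Sur(\pi,G)$, define the seminorm
$$
\|\psi\|:=\limsup_{n\to\infty}\bE\sum_\varphi|\psi(M_n,\varphi)|.
$$
For a surjection of finite groups $E\to G$ and $z\in H_3(E)$, let $N_{E,z}$ count the surjective lifts of $\varphi$ to $E$ that send $[M]$ to $z$. The span $\mc L_0$ of these functions is an algebra containing $1$, because a pair of lifts is a surjection onto a subgroup of a fibre product. Let $\mc L$ be its closure under the seminorm. By \eqref{eq_moments}, $\bE\sum_\varphi\psi(M_n,\varphi)$ converges for every $\psi\in\mc L$.

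Call a property $\mc A$ of pairs \emph{admissible} if $\one_{\mc A}N_{E,z}\in\mc L$ for all $(E,z)$. Then $\one_{\mc A}\mc L\subseteq\mc L$, so the admissible properties form a Boolean algebra.

\smallskip
\emph{Step 1: for an irreducible $\bF_p[G]$-module $V$, prescribing $\dim H^1(\pi,V)$ is admissible.} Fix $(E,z)$, and let $\Bbbk=\mathrm{End}_G(V)$ and $Q=|\Bbbk|$. Put
$$
d=\dim_\Bbbk H^1(\pi,V)-\dim_\Bbbk H^1(E,V),\qquad s_k=\prod_{0\le i<k}(Q^d-Q^i).
$$
Then $d\ge0$ wherever $N_{E,z}\ne0$. Lifts of a surjection $\pi\to E$ to $V^k\rtimes E$ are $k$-tuples of cocycles. Such a lift is surjective exactly when the cocycles are independent modulo $Z^1(E,V)$. So there are $|Z^1(E,V)|^ks_k$ surjective lifts. It follows that $N_{E,z}s_k\in\mc L_0$, and hence $N_{E,z}$ times any polynomial in $Q^d$ lies in $\mc L_0$. Moreover,
$$
\|N_{E,z}s_k\|\le\fm(V^k\rtimes E)/|Z^1(E,V)|^k.
$$

Let $\mc B_k$ be the image of $H^2(V^k\rtimes E,\bC^\times)$ in $H^2(V^k,\bC^\times)$. It is a group of invariant alternating forms on $V^k$. Restricting to summands and to pairs of summands gives $|\mc B_k|\le|\mc B_1|^kQ^{\binom k2}$. Also $|\mc B_1|\le Q$, and $\mc B_k$ is trivial unless $V$ is self-dual. The Lyndon--Hochschild--Serre spectral sequence gives $|H_2(V^k\rtimes E)|\le|H_2(E)||H_1(E,V)|^k|\mc B_k|$. The commutator subgroup of $V^k\rtimes E$ has order $|[E,E]|\,|V/V^E|^k$, and $|Z^1(E,V)|=|H^1(E,V)||V/V^E|$. Therefore
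\begin{equation}\label{eq_sk}
\|N_{E,z}s_k\|\le\fm(E)\left(\frac{|H_1(E,V)|}{|H^1(E,V)|}\right)^k|\mc B_k|.
\end{equation}
The ratio is $1$ if $V$ is self-dual.

Fix $a\ge0$. For $k>a$ and all $d\ge0$, Lagrange interpolation gives
$$
\Bigl|\one_{d=a}-\prod_{0\le i<k,\ i\ne a}\frac{Q^d-Q^i}{Q^a-Q^i}\Bigr|\le C_aQ^{-\binom k2-k}s_k.
$$
By \eqref{eq_sk}, the right side multiplied by $N_{E,z}$ tends to $0$ in seminorm as $k\to\infty$, unless $|\mc B_1|=Q$.

Suppose that $|\mc B_1|=Q$. Then all $Q$ invariant $\bF_p$-bilinear forms on $V$ are alternating, so they are the traces of the multiples of one invariant symplectic form over $\Bbbk$. If $p=2$, choose a central extension of $V\rtimes E$ by $\bC^\times$ realizing the trace of this form. The elements of order dividing $4$ in the preimage of $V$ form the Heisenberg group, and conjugation lifts the action of $E$ to $\mathrm{ASp}(V)$. For every $p$, Theorem \ref{thm_parity} now shows that the parity of $d$ is constant on the support of $N_{E,z}$. We may assume that it is the parity of $a$. Interpolate only at the $k$ integers $i<2k$ of this parity. The error is at most $C_aQ^{-k(k-1)}s_k$, while $\|N_{E,z}s_k\|\le\fm(E)Q^{k(k+1)/2}$. So in all cases $\one_{d=a}N_{E,z}\in\mc L$.

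\smallskip
\emph{Step 2: if the kernel of $E\to G$ is a minimal normal subgroup of $E$, then having no surjective lift to $E$ is admissible.} Let $N_E=\sum_zN_{E,z}$. Suppose first that the kernel is an abelian group $V$. When $N_E>0$, it equals $|Z^1(\pi,V)|$ minus the number of splittings of $E\to G$. So on each set where $\dim H^1(\pi,V)$ is constant, $\one_{N_E>0}$ is a constant multiple of $N_E$. By \eqref{eq_sk} with $k=1$ and Markov's inequality, $\|N_{E',z}\one_{\dim H^1(\pi,V)>a}\|\to0$ as $a\to\infty$, for every $(E',z)$. The claim follows from Step 1.

Now suppose that the kernel $T$ is non-abelian. Let $J$ be the number of kernels of surjective lifts, which is a constant multiple of $N_E$. Any $k$ surjective lifts with distinct kernels jointly surject onto the $k$-fold fibre power $E_k$ of $E$ over $G$. This follows by induction, since a normal subgroup of $E_k$ inside $T^k$ is a product of some of the factors. As $T$ is perfect, $|H_2(E_k)|\le|H_2(G)||H_2(T)|^k$. Hence $\|\binom Jk\|\le C^k/k!$. Since $\binom Jk^2\le\sum_{j=k}^{2k}3^j\binom Jj$, the Cauchy--Schwarz inequality gives $\|N_{E',z}\binom Jk\|\to0$ as $k\to\infty$. The claim follows from \eqref{eq_bonf}.

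\smallskip
\emph{Step 3: conclusion.} For $b\ge1$, let $\pi^{[b]}$ be the quotient of $\pi$ by the intersection of its normal subgroups of index at most $b$. Suppose that $G^{[b]}=G$. Consider the extensions $E\to G$ as in Step 2 with $E^{[b]}=E$. They satisfy $|E|\le b|G|$, so there are finitely many.

A surjection $\varphi$ induces $\pi^{[b]}\cong G$ if and only if it has no surjective lift to any of these $E$. Indeed, suppose that some normal subgroup of index at most $b$ does not contain $\ker\varphi$. If $K$ is maximal among such subgroups, then $\pi/(K\cap\ker\varphi)$ is such an extension. The converse is clear. By Step 2, $|\Aut(G)|\,\bP((\pi_1M_n)^{[b]}\cong G)$ converges.

This holds for every sequence satisfying \eqref{eq_moments}. Interleave $(M_n)$ with the manifolds $M_{g,\ell(g)}$, where $\ell(g)$ grows sufficiently fast. The set $\{X:X^{[b]}\cong G\}$ is open and closed in $\mathrm{Prof}$, so Theorem \ref{thm_SW} shows that the limit is its $\mu$-measure. Every open subset of $\mathrm{Prof}$ is a countable disjoint union of such sets. Fatou's lemma and the portmanteau theorem now give weak convergence.
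\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
The number of $G$-covers is a locally constant function on $\mathrm{Prof}$. So (a) follows from Theorems \ref{thm_SW} and \ref{main}, together with the same Poisson limit for Heegaard splittings \cite[Theorem 7.1]{DT06}.

For (b), passing to Galois closures reduces us to Galois covers with a fixed group $G$. Let $p\nmid2|G|$. If such a cover has positive first Betti number, then $H^1(\pi,V)\ne0$ for one of the at most $|G|$ irreducible $\bF_p[G]$-modules $V$. With $E=G$, \eqref{eq_sk} gives $\|Q^d-1\|\le C|\mc B_1|$, where $C$ depends only on $G$. Either $|\mc B_1|\le Q/p$, or $d$ is even by Theorem \ref{thm_parity}. In both cases $\|\one_{d>0}\|\le C/p$. Now let $p\to\infty$.
\end{proof}

\end{document}
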